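# THE LARGEST GAIN FROM MEAN-PRESERVING KERNEL SMOOTHING OF A DISTRIBUTION FUNCTION ON THE POSITIVE REALS

Claude

*Autonomous unpublished manuscript*

Key words and phrases: distribution functions, kernel-type estimator, deficiency, lower bound, convex order, quantization.

## ABSTRACT

Let a sample of size $n$ come from a continuous distribution function $F$ on the positive reals with a finite mean. The gamma kernel estimator of Carriere (1993) replaces each observation by a distribution on $[0,\infty)$ whose mean is that observation. We find how much integrated mean-squared error any nonrandom rule of this kind can save over the empirical distribution function, even when the rule is chosen with knowledge of $F$. For all large $n$, the largest gain is within absolute constant factors of $Q_n/n$, where $Q_n$ is the value of a penalized quantization problem. If $\int(1-F)^{2/3}<\infty$, then $n^{4/3}$ times the largest gain converges to a constant that we identify, with no smoothness assumption. Under further regularity conditions on the density, an estimator that does not use $F$ attains this constant. The gamma kernel, with any nonrandom shape tending to infinity, asymptotically obtains less than two thirds of the largest gain for exponential data, and a vanishing fraction of it for Pareto data with index in $(1,3/2]$.

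## 1. INTRODUCTION

Let $X,X_1,\ldots,X_n$, $n\ge2$, be independent random variables with a continuous distribution function $F$, where $F(0)=0$ and $m=E(X)<\infty$. These assumptions hold throughout. Write $\bar F=1-F$ and let $\hat F$ be the empirical distribution function. Unmarked integrals are over $(0,\infty)$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$.

By a *kernel* we mean a measurable family $K(\cdot|y)$, $y>0$, of distribution functions on $[0,\infty)$ such that $K(\cdot|y)$ has mean $y$. A kernel defines the estimator

$$\tilde F_K(x)=n^{-1}\sum_{i=1}^nK(x|X_i).\tag{1.1}$$

This estimator puts no mass on the negative reals and reproduces the sample mean. Carriere (1993) introduced the case $K(x|y)=G(\alpha x/y)$, where $G$ is the gamma distribution function with shape $\alpha$ and unit scale. To measure how far that estimator can be improved, we define the *gain* and the *largest gain* as

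$$D_n(K)=E\|\hat F-F\|^2-E\|\tilde F_K-F\|^2,\qquad D_n^*=\sup_KD_n(K).\tag{1.2}$$

The kernel in the supremum is nonrandom, but it may depend on $n$ and $F$, and both its width and its shape may vary arbitrarily with $y$. Since $E\|\hat F-F\|^2=n^{-1}\int F\bar F$, an upper bound on $D_n^*$ is a lower bound on the integrated mean-squared error (IMSE) of every estimator (1.1).

In section 2 we give a formula for the gain and a way of constructing good kernels. In section 3 we find the order of $D_n^*$ for every $F$. In section 4 we find the limit of $n^{4/3}D_n^*$ when $\int\bar F^{2/3}<\infty$, and we compare it with the gain of the gamma kernel. In section 5 we attain this limit, for regular positive densities, with an estimator that depends only on the data.

## 2. THE GAIN OF A KERNEL–TYPE ESTIMATOR

Reiss (1981), Azzalini (1981) and Falk (1983) showed that convolution kernels improve on $\hat F$ in the second order when $F$ is smooth. Swanepoel (1988) and Jones (1990) found that the uniform kernel is asymptotically the best nonnegative one. On the positive reals, Lafaye de Micheaux and Ouimet (2021) obtained gains of order $n^{-4/3}$ for several asymmetric kernels, and Lyu, Ouimet and Feng (2026) studied the deficiency of $\hat F$ relative to the Szász–Mirakyan estimator. These results optimize over a bandwidth or a common kernel shape, under smoothness assumptions. In density estimation, Abramson (1982) removed the leading bias term by making the width at $y$ proportional to $f(y)^{-1/2}$, where $f$ is the density. Hall (1992) and Terrell and Scott (1992) showed how the tails obstruct that rule. Signed kernels, which we exclude, can give larger gains for very smooth $F$; see Golubev and Levit (1996) and Chacón, Monfort and Tenreiro (2014). To our knowledge, the supremum in (1.2) has not been determined for any $F$.

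Both conditions in our definition of a kernel are needed for a lower bound. Without the condition on the mean, $K(\cdot|y)=F$ has no error. If negative values were allowed, we could mix $F$ with an atom of mass $p$ at $m+(y-m)/p$. This has mean $y$, and the IMSE over the whole line would be at most $2pE|X-m|$, which is arbitrarily small.

Let $Y_y$ and $Y_y'$ be independent with distribution $K(\cdot|y)$. Define

$$\gamma(y)=\int K(x|y)\bigl(1-K(x|y)\bigr)dx=\tfrac12E|Y_y-Y_y'|,\qquad\bar\gamma=E\gamma(X),$$

$$u(x|y)=E(x-Y_y)_+-(x-y)_+,\qquad u(x)=Eu(x|X).$$

The function $u(\cdot|y)$ equals $E(x-Y_y)_+$ for $x\le y$ and $E(Y_y-x)_+$ for $x\ge y$. It is nonnegative, has Lipschitz constant 1, and vanishes for $x\le0$. Since $2u(y|y)=E|Y_y-y|$, Jensen's inequality and the triangle inequality give

$$u(y|y)\le\gamma(y)\le2u(y|y).\tag{2.1}$$

Let $H(x)=EK(x|X)$. The bias is $b=H-F$, and $u(x)=\int_0^xb$. In actuarial terms, $u(x)$ is the expected amount that smoothing adds to the stop-loss premium at retention $x$. Our first result expresses the gain through $\bar\gamma$ and $b$.

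**Lemma 1.** For every kernel,

$$D_n(K)=\frac{\bar\gamma}n-\frac2n\int\bar Fb-\Bigl(1-\frac1n\Bigr)\|b\|^2,\qquad0\le\int\bar Fb\le\|\bar F\|\,\|b\|.$$

*Proof:* Splitting the error into bias and variance gives

$$E\|\tilde F_K-F\|^2=\|b\|^2+n^{-1}\Bigl(\int H(1-H)-\bar\gamma\Bigr).$$

Since $H$ has mean $m$ and $1-H=\bar F-b$,

$$\int H(1-H)=m-\|\bar F-b\|^2=\int F\bar F+2\int\bar Fb-\|b\|^2.$$

Finally, $\int\bar Fb=Eu(X)\ge0$, and the upper bound is the Cauchy–Schwarz inequality. ■

For a rough $F$, the bias $u'$ of a given kernel may be large even though $u$ is small. The next lemma shows that a bound on $u$ is all we need. Let $\mathcal V$ be the set of nonnegative, locally absolutely continuous functions $v$ on $[0,\infty)$ with $v(0)=0$ and $\|v'\|<\infty$. We extend them by zero to the negative reals.

We will use a theorem of Strassen (1965). If two distributions have the same finite mean and $E(x-Y)_+\le E(x-Z)_+$ for all $x$, then $Y$ and $Z$ can be coupled so that $E(Z|Y)=Y$. The proof also uses two known ideas. Isotonic regression is a contraction (Barlow et al., 1972), and functionals such as $\gamma$ increase in the convex order, a fact used in martingale transport (Backhoff-Veraguas et al., 2020; Tschiderer, 2024).

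**Lemma 2.** Suppose a kernel satisfies $Y_y\le2y$ for all $y$, and $u\le v$ for some $v\in\mathcal V$. Then

$$D_n^*\ge\frac{\bar\gamma}n-\|v'\|^2-\frac2n\|\bar F\|\,\|v'\|.$$

*Proof:* Fix $M>0$ and $T>2M$. For $y>M$ replace $K(\cdot|y)$ by the point mass at $y$, and mark the quantities of the new kernel with the subscript $M$. Then $u_M\le u$, and $u_M$ vanishes beyond $2M$. Let $w$ equal $v$ up to $2M$, fall linearly to zero on $[2M,T]$, and vanish afterwards. Then

$$u_M\le w,\qquad\|w'\|^2\le\|v'\|^2+v(2M)^2/(T-2M).$$

Let $\Psi(x)=E(x-X)_+$, and let $\Phi$ be the greatest convex minorant of $\Psi+w$ on the real line. The function $\Psi+u_M=\int_0^xH_M$ is convex, so

$$\Psi\le\Psi+u_M\le\Phi\le\Psi+w.\tag{2.2}$$

Thus $\Phi=\Psi$ outside $(0,T)$. It follows that the right derivative $H^*$ of $\Phi$ is a distribution function on $[0,\infty)$ with mean $m$.

Put $\psi=\Psi+w-\Phi\ge0$. The function $\Phi$ is linear on each component of $\{\psi>0\}$, so $\int\psi\,dH^*=0$. Integration by parts gives $\int(H^*-F)\psi'=\int\psi\,dF\ge0$. Since $w'=(H^*-F)+\psi'$, we obtain $\|H^*-F\|\le\|w'\|$.

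By (2.2) and Strassen's theorem, there is a mean-preserving transition from $H_M$ to $H^*$. Apply it after $K_M$. The resulting kernel $K^*$ has bias $H^*-F$. By the conditional Jensen inequality, the second step cannot decrease $E|Y_y-Y_y'|$, so $\bar\gamma^*\ge\bar\gamma_M$. Lemma 1 now gives

$$D_n(K^*)\ge\bar\gamma_M/n-\|w'\|^2-2\|\bar F\|\,\|w'\|/n.$$

Let $T\to\infty$ and then $M\to\infty$. ■

## 3. THE ORDER OF THE LARGEST GAIN

In this section we show that the largest gain from smoothing is determined by how well $X$ can be rounded to a finite set. For a finite set $A\subset(0,\infty)$, let $d_A(y)$ be the distance from $y$ to $A\cup\{0\}$. Let $N_A(x)$ be the number of points of $A$ that exceed $x$, so that $\|N_A\|^2=\sum_{a,a'\in A}\min(a,a')$. Define

$$Q_n=\inf_A\Bigl\{Ed_A(X)+\frac1n\sum_{a,a'\in A}\min(a,a')\Bigr\}.\tag{3.1}$$

The first term is the usual mean quantization error; see Graf and Luschgy (2000). We write $a_n\asymp b_n$ if the ratio lies between two positive constants for all large $n$.

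**Theorem 3.** a) For every $F$ and every $n\ge2$,

$$\frac{Q_n}{864\,n}-\frac{\|\bar F\|^2}{n^2}\le D_n^*\le\frac{2Q_n}n.$$

b) We have $nQ_n\to\infty$. Hence $Q_n/(1000n)\le D_n^*\le2Q_n/n$ for all large $n$.

*Proof:* a) We begin with the upper bound. By (2.1), the Lipschitz property and $u(0|y)=0$,

$$\gamma(y)\le2d_A(y)+2\sum_{a\in A}u(a|y).$$

Also $\sum_au(a)=\int N_Ab$. Therefore, for every $T\ge0$,

$$E[\gamma(X);X>T]\le2E[d_A(X);X>T]+2\|N_A\|\,\|b\|.\tag{3.2}$$

Take $T=0$, apply Lemma 1, and maximize over $\|b\|$. This gives

$$D_n(K)\le\frac2nEd_A(X)+\frac{\|N_A\|^2}{n(n-1)},$$

and the upper bound follows.

For the lower bound we first note that (3.1) has a minimizer. If $A$ has $k$ points, deleting the smallest point $a$ raises the first term by at most $a$ and lowers the second by $(2k-1)a/n$. So we may assume $k\le n$. Comparison with the empty set lets us assume $\max A\le nm$. The objective is continuous on $n$-tuples in $[0,nm]^n$, and deleting zeros or repeated points does not increase it. Thus the infimum is attained.

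Let $A$ be a minimizer. Put $d=d_A$, $U(x)=\sum_a\min(a,x)$ and $T=\sum_aa$. Then $U$ is concave and nondecreasing, and

$$U'=N_A,\qquad\sum_aU(a)=\|N_A\|^2,\qquad\min(x,T)\le U(x)\le T.$$

Adding a point $z$ to $A$ cannot lower the objective, so

$$E\bigl(d(X)-|X-z|\bigr)_+\le\bigl(2U(z)+z\bigr)/n,\qquad z>0.\tag{3.3}$$

If $A$ were empty, (3.3) would give $\bar F(z)\le1/n$ for all $z>0$, which is false. Hence $T>0$. For $y>2T$ we have $d(y)-|y-2T|\ge T$, so (3.3) with $z=2T$ gives

$$\bar F(2T)\le4/n.\tag{3.4}$$

Next, let $V_a$ be the set of $y$ whose nearest point in $A\cup\{0\}$ is $a$, with ties resolved downwards. For $a\in A$ and $y\in V_a$, put $e(y)=d_{A\setminus\{a\}}(y)$. Deleting $a$ lowers $\|N_A\|^2$ by $2U(a)-a\ge U(a)$, and it raises $Ed_A(X)$ by at most $E[e(X);X\in V_a]$. By minimality, there is $p_a\in(0,1]$ such that

$$p_aE[e(X);X\in V_a]=U(a)/n.\tag{3.5}$$

Put $p(y)=p_a$ on $V_a$, and $p(y)=e(y)=0$ on $V_0$.

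Let $\theta=1/216$. Let $Y_y$ take each of the values $y\pm d(y)$ with probability $\theta/2$, each of the values $y\pm e(y)$ with probability $\theta p(y)/2$, and the value $y$ otherwise. This is a kernel with $0\le Y_y\le2y$. By (2.1) and (3.5),

$$\bar\gamma\ge\frac\theta2E\bigl[d(X)+p(X)e(X)\bigr]=\frac\theta2Q_n.$$

Moreover $u=\frac\theta2(u_1+u_2+u_3)$. Here $u_1$ and $u_2$ are the contributions of $\{X\le2T\}$ and $\{X>2T\}$ to the left side of (3.3), and

$$u_3(z)=E\bigl[p(X)(e(X)-|X-z|)_+\bigr].$$

We bound these three functions in turn.

The function $u_1$ vanishes beyond $4T$, and $z\le4U(z)$ for $z\le4T$. Hence $u_1\le6U/n$ by (3.3).

The function $u_2$ vanishes at 0 and satisfies $|u_2'(z)|\le P(X>2T,\ |X-z|<d(X))$ almost everywhere. This probability is at most $4/n$ by (3.4), and its integral is at most $2Ed(X)$. Hence $u_2\in\mathcal V$ and $\|u_2'\|^2\le8Ed(X)/n$.

For $y\in V_a$ we have $e(y)\le y$ and $y\ge a/2$, so

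$$(e(y)-|y-z|)_+\le e(y)\min(1,z/y)\le e(y)\min(1,2z/a).$$

By (3.5) and the concavity of $U$, the set $V_a$ contributes at most $2U(z)/n$ to $u_3(z)$. It contributes nothing unless $z$ lies strictly between the neighbours of $a$ in $A\cup\{0,\infty\}$. This happens for at most two points $a$, so $u_3\le4U/n$.

Thus $u\le v=\frac\theta2(10U/n+u_2)$, and

$$\|v'\|^2\le\frac{\theta^2}4\Bigl(\frac{10\|N_A\|}n+\sqrt{\frac{8Ed(X)}n}\Bigr)^2\le\frac{27\theta^2Q_n}n.$$

Apply Lemma 2 with $2\|\bar F\|\,\|v'\|/n\le\|v'\|^2+\|\bar F\|^2/n^2$. The lower bound follows because $\theta/2-54\theta^2=1/864$.

b) Suppose $nQ_n\le c$ for infinitely many $n$, and fix $\delta>0$ with $\bar F(2\delta)>0$. The corresponding minimizers have at most $(c/\delta)^{1/2}$ points above $\delta$. Since $F$ is uniformly continuous, there is $\eta\in(0,\delta)$ such that the $\eta$-neighbourhood of any set of that size has probability at most $\bar F(2\delta)/2$. Then $Ed_A(X)\ge\eta\bar F(2\delta)/2$, which contradicts $Ed_A(X)\le c/n$ for large $n$. ■

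For the usual loss distributions, $Q_n$ can be read from the tail. Define

$$\omega(p)=\min(p,\,n^{-1/3}p^{2/3}),\qquad B_n=\int\omega(\bar F(x))\,dx.$$

**Corollary 4.** a) For every $F$ and $n\ge2$, $D_n^*\le56B_n/n\le56\,n^{-4/3}\int\bar F^{2/3}$.

b) Suppose $F$ has unbounded support and has a nonincreasing density on some interval $(x_0,\infty)$. Then $D_n^*\asymp B_n/n$. In particular, $D_n^*=O(n^{-4/3})$ if and only if $\int\bar F^{2/3}<\infty$.

*Proof:* For integers $j$, let $I_j=(2^j,2^{j+1}]$ and $p_j=P(X\in I_j)$. If $A$ has $k_j$ points in $I_j$, then

$$\sum_j2^jk_j^2\le\|N_A\|^2\le2\sum_{i,j}(2^{i/2}k_i)(2^{j/2}k_j)2^{-|i-j|/2}\le12\sum_j2^jk_j^2.\tag{3.6}$$

a) Let $T$ be 0 or a power of 2. In each $I_j\subset(T,\infty)$ place the points $2^j(1+i/k_j)$, $1\le i\le k_j$, where $k_j=\lfloor(np_j)^{1/3}\rfloor$. Only finitely many $k_j$ are nonzero. On $I_j$ we have $d_A\le2^{j+1}/(k_j+1)$. Both $p_j/(k_j+1)$ and $k_j^2/n$ are at most $\omega(p_j)$. Also $2^j\omega(p_j)\le2\int_{I_{j-1}}\omega(\bar F)$. Hence, by (3.6),

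$$E[d_A(X);X>T]+\|N_A\|^2/n\le28\int_{T/2}^\infty\omega(\bar F).\tag{3.7}$$

Take $T=0$ and use Theorem 3.

b) Choose $l$ with $2^l>x_0$, and let $A$ be arbitrary. For $j\ge l$ the density on $I_j$ is at least $2^{-j-1}p_{j+1}$. The set $A$ cuts $I_j$ into at most $k_j+1$ pieces, so $\int_{I_j}d_A\ge4^{j-1}/(k_j+1)$. For every integer $k\ge0$ we have $p/(k+1)+k^2/n\ge\omega(p)/2$, as is seen by treating $k=0$, $1\le k<(np)^{1/3}$ and $k\ge(np)^{1/3}$ separately. Using (3.6) and then the subadditivity of $\omega$, we find

$$Q_n\ge\frac1{32}\sum_{j>l}2^j\omega(p_j)\ge\frac1{64}\int_{2^{l+1}}^\infty\omega(\bar F).$$

The last integral is at least $n^{-1/3}\int_{2^{l+1}}^\infty\bar F>0$, and it differs from $B_n$ by at most $2^{l+1}n^{-1/3}$. So $Q_n\asymp B_n$. Finally, $n^{1/3}B_n$ increases to $\int\bar F^{2/3}$. ■

For example, the Pareto distribution $\bar F(x)=(1+x)^{-a}$ has

$$D_n^*\asymp\begin{cases}n^{-4/3},&a>3/2,\\ n^{-4/3}\log n,&a=3/2,\\ n^{-2+1/a},&1<a<3/2.\end{cases}\tag{3.8}$$

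## 4. THE LIMIT OF THE LARGEST GAIN

We now find the exact constant. Let $f$ be the density of the absolutely continuous part of $F$, and define

$$C(F)=\sup_{v\in\mathcal V}\Bigl\{\int\sqrt{2vf/3}-\|v'\|^2\Bigr\}=\frac34\sup_{0\ne v\in\mathcal V}\Biggl\{\frac{\bigl(\int\sqrt{vf}\bigr)^4}{9\|v'\|^2}\Biggr\}^{1/3}.\tag{4.1}$$

The two forms agree because $\sup_{t>0}(c_1t^{1/2}-c_2t^2)=\frac34\bigl(c_1^4/(4c_2)\bigr)^{1/3}$. Note that $C(F)>0$ unless $F$ is singular. From now on we write $\epsilon=n^{-1/3}$.

The kernels that approach $C(F)$ are built from uniform distributions with half-width $\epsilon\sqrt{6v(y)/f(y)}$. A constant $v$ would give Abramson's square root law, but the condition $v(0)=0$ rules this out.

**Theorem 5.** If $\int\bar F^{2/3}<\infty$, then $C(F)<\infty$ and $n^{4/3}D_n^*\to C(F)$.

*Proof:* We first bound $D_n^*$ from below. Fix $v\in\mathcal V$. Let $\Lambda\subset(0,\infty)$ be a compact set that is null for the singular part of $F$, and on which $v$ and $f$ are positive and the restriction of $f$ is continuous. By Lusin's theorem, such sets make $\int_\Lambda\sqrt{vf}$ approach $\int\sqrt{vf}$.

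For $y\in\Lambda$ let $Y_y$ be uniform on $[y-h(y),y+h(y)]$, where $h=\epsilon\sqrt{6v/f}$. For other $y$ let $Y_y=y$. When $n$ is large, this is a kernel with $0\le Y_y\le2y$. On $\Lambda$,

$$\gamma(y)=\frac{h(y)}3,\qquad u(x|y)=\frac{(h(y)-|x-y|)_+^2}{4h(y)}.$$

Therefore $\bar\gamma=\epsilon\int_\Lambda\sqrt{2vf/3}$.

Only points $y\in\Lambda$ within $O(\epsilon)$ of $x$ contribute to $u(x)$. If $y_0$ is one of them, then $f(y)/f(y_0)$, $h(y)/h(y_0)$ and $v(x)/v(y_0)$ are all $1+o(1)$, uniformly in $x$. The function $(h-|t|)_+^2/(4h)$ increases with $h$, and its integral over the real line is $h^2/6$. Hence, uniformly in $x$,

$$u(x)\le(1+o(1))f(y_0)h(y_0)^2/6=(1+o(1))\epsilon^2v(x).$$

Lemma 2 gives $\liminf n^{4/3}D_n^*\ge\int_\Lambda\sqrt{2vf/3}-\|v'\|^2$. Thus $\liminf n^{4/3}D_n^*\ge C(F)$, and $C(F)$ is finite by Corollary 4 a).

For the reverse inequality, choose kernels $K_n$ with $D_n(K_n)\ge\max(0,D_n^*-n^{-2})$. Write $\gamma_n$ and $u_n$ for their functions, and put $v_n=\epsilon^{-2}u_n\in\mathcal V$. By Lemma 1,

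$$0\le n^{4/3}D_n(K_n)\le\epsilon^{-1}\bar\gamma_n-(1-1/n)\|v_n'\|^2.\tag{4.2}$$

Let $\tau(T)=28\int_{T/2}^\infty\bar F^{2/3}$, where $T$ is 0 or a power of 2. Inequalities (3.2) and (3.7) give

$$\epsilon^{-1}E[\gamma_n(X);X>T]\le2\tau(T)+2\tau(T)^{1/2}\|v_n'\|.\tag{4.3}$$

With $T=0$, (4.2) and (4.3) show that $\|v_n'\|$ is bounded. Pass to a subsequence along which $n^{4/3}D_n^*$ tends to its upper limit and $v_n'$ converges weakly. Then $v_n$ converges locally uniformly to some $v\in\mathcal V$, and $\|v'\|\le\liminf\|v_n'\|$. By (4.2), it suffices to show that

$$\limsup\epsilon^{-1}\bar\gamma_n\le\int\sqrt{2vf/3}.\tag{4.4}$$

Fix $\delta>0$. For any kernel put

$$W(y)=\int_{y-\delta}^{y+\delta}u(x|y)\,dx=E\int_0^\delta(|Y_y-y|-t)_+\,dt.$$

Let $Z$ be $Y_y-y$ clipped to $[-\delta,\delta]$, and let $q$ be its quantile function. Then $EZ^2\le2W(y)$. The interval $|x-y|\le\delta$ contributes

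$$\tfrac12E|Z-Z'|=\int_0^1(2p-1)q(p)\,dp\le(EZ^2/3)^{1/2}$$

to the integral defining $\gamma(y)$; this is the classical inequality of Plackett (1947). The remaining values of $x$ contribute at most $E(|Y_y-y|-\delta)_+\le W(y)/\delta$. Hence

$$\gamma(y)\le\sqrt{2W(y)/3}+W(y)/\delta.$$

Let $I$ be a bounded interval and $I^\delta$ its $\delta$-neighbourhood. For $K_n$ we have $E[W(X);X\in I]\le\epsilon^2\int_{I^\delta}v_n$. Apply the Cauchy–Schwarz inequality, let $n\to\infty$, and then let $\delta\to0$. We obtain

$$\limsup\epsilon^{-1}E[\gamma_n(X);X\in I]\le\Bigl(\frac23P(X\in I)\int_Iv\Bigr)^{1/2}.$$

Now sum over a partition of $(0,T]$ into $k$ equal intervals. The sum is $\int_0^T\bigl(2f_{(k)}v_{(k)}/3\bigr)^{1/2}$, where $f_{(k)}=P(X\in I)/|I|$ and $v_{(k)}=\int_Iv/|I|$ on each interval $I$. As $k\to\infty$, $v_{(k)}\to v$ uniformly and $f_{(k)}\to f$ almost everywhere. The functions $\sqrt{f_{(k)}}$ are bounded in $L^2$, so they are uniformly integrable. The sum therefore tends to $\int_0^T\sqrt{2vf/3}$. Adding (4.3) and letting $T\to\infty$ proves (4.4). ■

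Let us compare this limit with the gamma kernel $K_\alpha(x|y)=G(\alpha x/y)$. The following expansion is of the same type as those of Lafaye de Micheaux and Ouimet (2021).

**Lemma 6.** Suppose $F$ is absolutely continuous and $g(x)=x^2f(x)$ belongs to $\mathcal V$. If $\alpha=\alpha_n\to\infty$ is nonrandom, then

$$D_n(K_\alpha)=(1+o(1))\frac m{n\sqrt{\pi\alpha}}-(1+o(1))\frac{\|g'\|^2}{4\alpha^2}.$$

The largest possible value of $\limsup n^{4/3}D_n(K_\alpha)$ is therefore

$$C_G(F)=\frac34\Bigl(\frac{m^4}{\pi^2\|g'\|^2}\Bigr)^{1/3},$$

and it is attained with $\alpha$ proportional to $n^{2/3}$.

*Proof:* Here $Y_y=yZ$, where $Z$ is gamma distributed with mean 1 and variance $1/\alpha$. The central limit theorem and uniform integrability give $\bar\gamma\sim m/\sqrt{\pi\alpha}$.

Put $\kappa(t)=u(t|1)$. Then $u(x)=\int g(x/t)\,t^{-1}\kappa(t)\,dt$, and so

$$b(x)=\int t^{-2}g'(x/t)\,\kappa(t)\,dt.$$

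For smooth convex $\phi$, Taylor's formula gives $\int\phi''\kappa=E\phi(Z)-\phi(1)$. Taking $\phi(t)=t^2,t^3,t^4$ and $t^{-1}$ shows that $2\alpha\kappa$ is a probability density whose first two moments tend to 1 and whose moment of order $-3$ stays bounded. The map $t\mapsto t^{-2}g'(\cdot/t)$ is continuous into $L^2$ and has norm $t^{-3/2}\|g'\|$. Hence $2\alpha b\to g'$ in $L^2$. Now apply Lemma 1 and maximize over $\alpha$. ■

Under the assumptions of Lemma 6, taking $v=g$ in (4.1) gives $C(F)\ge(\pi/3)^{2/3}C_G(F)$. This factor is about $1.03$ and reflects only the shape of the kernel. The loss from using a width proportional to $y$ can be much larger, as two examples show.

For $f(x)=e^{-x}$ we have $m=1$ and $\|g'\|^2=1/4$. Use $v=1-e^{-x/2}$ in (4.1) for a lower bound. For an upper bound, note that every $v\in\mathcal V$ satisfies

$$\Bigl(\int\sqrt{vf}\Bigr)^2\le\frac52\int v(x)e^{-3x/5}dx\le\frac52\Bigl(\frac{125}{54}\Bigr)^{1/2}\|v'\|.$$

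We find

$$C_G(F)=\tfrac34(4/\pi^2)^{1/3}\approx0.555,\qquad0.839<C(F)<0.879.$$

Thus the best gamma kernel obtains less than two thirds of the largest gain.

For the Pareto distributions in (3.8), Lemma 6 applies for every $a>1$, so the best gamma kernel has a gain of order $n^{-4/3}$. When $a\le3/2$, this is a vanishing fraction of $D_n^*$.

## 5. A DATA–BASED ESTIMATOR

The kernels in sections 3 and 4 depend on $F$, and the bounds there concern nonrandom kernels. In this section we show that, for regular densities, the constant $C(F)$ can be reached without knowing $F$. We assume that $F$ has a positive, twice continuously differentiable density on $(0,\infty)$, and that for some $c$

$$f(x)+|f'(x)|+|f''(x)|\le c(x^c+x^{-c}),\qquad\int\bar F^{2/3}<\infty.\tag{5.1}$$

This covers the gamma, Weibull and lognormal distributions, and the Pareto distributions in (3.8) with $a>3/2$. The construction is asymptotic and is not tuned for small samples.

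Fix nonnegative functions $s_1=0,s_2,\ldots$ in $C_c^\infty(0,\infty)$ with the following property. Every nonnegative $s\in C_c^1(0,\infty)$ is a $C^1$ limit of members of the list whose supports lie in a common compact subset of $(0,\infty)$. Such a list exists by mollification and separability.

Let $L=\log n$. Let $\mathcal S_n$ consist of those $s_j$, $j\le L$, that are supported in $[1/L,L]$ and are bounded by $L$ together with their first three derivatives. For $s\in\mathcal S_n$, let $K_s(\cdot|y)$ be uniform on $[y-\epsilon s(y),y+\epsilon s(y)]$. This is a kernel once $\epsilon L^2\le1/2$; for smaller $n$ we simply use $\hat F$. Define

$$J(s,f)=\frac13\int sf-\frac1{36}\|(s^2f)'\|^2.$$

Let $r=\lfloor n^{1/2}\rfloor$. Let $\hat f$ be the ordinary density estimate from $X_1,\ldots,X_r$, formed with a smooth compactly supported probability density and bandwidth $r^{-1/5}$. Let $\hat s$ be the first maximizer of $J(s,\hat f)$ in $\mathcal S_n$. Our estimator is

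$$F^\dagger(x)=n^{-1}\sum_{i\le r}\mathrm I(X_i\le x)+n^{-1}\sum_{i>r}K_{\hat s}(x|X_i).\tag{5.2}$$

It is a distribution function on $[0,\infty)$ whose mean is the sample mean.

**Theorem 7.** Under the assumptions of this section,

$$n^{4/3}\bigl(E\|\hat F-F\|^2-E\|F^\dagger-F\|^2\bigr)\to C(F).$$

*Proof:* We first show that $\sup_jJ(s_j,f)=C(F)$. The quantity $J(s,f)$ is the first functional in (4.1) evaluated at $v=s^2f/6$, so it is at most $C(F)$.

Conversely, by a linear cutoff, a shift to the right and mollification, every $v\in\mathcal V$ is a limit of nonnegative functions in $C_c^\infty(0,\infty)$, with the derivatives converging in $L^2$. By Fatou's lemma we may restrict the supremum in (4.1) to such functions. Given one, take $0\le\chi\in C_c^\infty(0,\infty)$ equal to 1 on its support, and let $\eta>0$. Then $s=\chi\sqrt{6(v+\eta)/f}$ belongs to $C_c^1(0,\infty)$, and $s^2f/6=v+\eta\chi^2$. Letting $\eta\to0$ and approximating $s$ from the list proves the claim.

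Write $\tilde O(a_n)$ for a bound by $a_n$ times a constant and a fixed power of $L$, uniformly over $s\in\mathcal S_n$. By (5.1), the functions $f,f',f''$ are $\tilde O(1)$ on $[1/(2L),2L]$. So on $[1/L,L]$ both $\hat f$ and $\hat f'$ have bias $\tilde O(r^{-1/5})$ and variance $\tilde O(r^{-2/5})$. It follows that

$$E\max_{s\in\mathcal S_n}|J(s,\hat f)-J(s,f)|=\tilde O(r^{-1/5}).$$

Each $s_j$ eventually belongs to $\mathcal S_n$, and so $EJ(\hat s,f)\to C(F)$.

Next, for $|t|\le\epsilon$ let $y(x,t)$ be the unique solution of $y+ts(y)=x$. For the kernel $K_s$,

$$H(x)=\frac1{2\epsilon}\int_{-\epsilon}^\epsilon F(y(x,t))\,dt.$$

At $t=0$ the first two derivatives of $y$ with respect to $t$ are $-s$ and $2ss'$. So the second derivative of $F(y(x,t))$ at $t=0$ is $(s^2f)'(x)$. Its third derivative is $\tilde O(1)$ for $|t|\le\epsilon$. Hence the bias $b_s$ vanishes outside $[1/L,L]$, and

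$$b_s=\epsilon^2(s^2f)'/6+\tilde O(\epsilon^3).$$

Since $\bar\gamma=\epsilon\int sf/3$, Lemma 1 gives $n^{4/3}D_{n-r}(K_s)=J(s,f)+\tilde O(\epsilon)$.

Finally, let $\hat F_r$ be the empirical distribution function of the first $r$ observations. Conditioning on these observations shows that the gain of (5.2) equals

$$\frac{(n-r)^2}{n^2}ED_{n-r}(K_{\hat s})-\frac{2r(n-r)}{n^2}E\int(\hat F_r-F)\,b_{\hat s}.$$

The first term is $(C(F)+o(1))n^{-4/3}$. The second is $\tilde O(r^{1/2}n^{-1}\epsilon^2)=\tilde O(n^{-17/12})$, which is $o(n^{-4/3})$. ■
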